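\documentclass[10pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{stmaryrd}

\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{prop}[thm]{\bf Proposition}
\newtheorem{cor}[thm]{\bf Corollary}
\newtheorem{expl}[thm]{\bf Example}
\newtheorem{remark}[thm]{\bf Remark}

\newcommand{\Mod}{\mathbf{Mod}}
\newcommand{\SCpo}{\mathbf{SCpo}}
\newcommand{\id}{\mathbf{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fib}{\mathrm{Fib}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\eop}{\hspace*{\fill}$\Box$\par\medskip}

\begin{document}

\title{\bf Higher-order equational properties of\\
stratified least and greatest fixed points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stratified least fixed points give meaning to certain non-monotonic
recursive definitions, such as logic programs with negation. \'Esik
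proved that their first-order identities are those of iteration theories.
We determine the identities at all simple types, allowing arbitrary nesting
of least and greatest fixed points. Two terms of the simply typed lambda
calculus with these two operators are equal over all stratified complete
lattices, with functions that are monotonic in each stratum, iff they have
the same B\"ohm tree and each nonterminating branch is governed in both terms
by the same kind of fixed point. The identities therefore do not depend on
the number of strata. For least fixed points alone, the criterion is equality
of B\"ohm trees, and it also applies when the strata are only chain-complete.
In contrast, for each $n\geq 1$ there is a first-order quasi-identity that is
valid iff the number of strata is at most $n$.
\end{abstract}

\section{Introduction}

Negation makes the immediate consequence operation of a logic program
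non-monotonic, so that the Knaster--Tarski theorem no longer provides a
semantics. Rondogiannis and Wadge \cite{RW} recovered a minimum model by
dividing the truth values into infinitely many strata. \'Esik and
Rondogiannis \cite{ER} then isolated the underlying fixed point theorem.
Their \emph{models} are complete lattices with one preordering
$\sqsubseteq_\alpha$ for each stratum $\alpha$. A function that preserves all
these preorderings has a least fixed point for the associated lexicographic
order, although it need not preserve that order. The theorem has been applied
to higher-order logic programs \cite{CER}. Later work described a class of
models by inverse limits and obtained greatest fixed points as well
\cite{EsRep}, and recast the theory in terms of lexicographic lattice
structures \cite{CCR}.

To transform recursive definitions, one needs to know which identities the
fixed point operation satisfies. The main theorem of \'Esik's paper
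\cite[Theorem 4.2]{Es} says that the category $\Mod_m$ of models is an
iteration category \cite{BEbook} with a weak functorial dagger. It follows
that the identities between terms built from the cartesian operations and
the least fixed point are the classical ones. This is not automatic for a
non-monotonic semantics: the well-founded fixed point violates some of them
\cite{CE}. For higher types, \cite{Es} gives two cartesian closed categories
of models, $\Mod'_m$ and $\Mod'_c$, and verifies in them one further law, the
abstraction identity of \cite{BEccc}. These results leave undetermined the
other identities at higher types, and the identities that mix least and
greatest fixed points, even at first order.

The aim of this paper is to determine all of them. We use the simply typed
lambda calculus with products and with operators $\mu$ and $\nu$ for least
and greatest fixed points at every type. There are no other constants, so
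operations such as conjunction and negation enter as values of free
variables. The \emph{signed tree} of a term is its B\"ohm tree, with each
nonterminating branch marked $\mu$ or $\nu$. Our main result,
Theorem~\ref{thm-main}, has the following content.
\begin{itemize}
\item An identity holds over all models iff its two sides have the same
signed tree. This happens iff it holds for monotonic functions on complete
lattices. A single infinite power of any nontrivial model already refutes
every invalid identity.
\item For terms without $\nu$, the criterion is equality of B\"ohm trees.
It also applies to $\Mod'_c$ and to structures whose strata are only
chain-complete.
\end{itemize}
The iteration identities and the abstraction identity are special cases.
We also extend weak functoriality to the larger class of structures, and we
show that the agreement with complete lattices does not extend to
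quasi-identities (Theorem~\ref{thm-quasi}).

For ordinary continuous models with one kind of fixed point, it is classical
that the value of a term depends only on its B\"ohm tree, see \cite{AC} and
\cite[Proposition 2.4]{SW}. The proof takes a limit of the values of finite
truncations of the tree. That method is not available here, since our
functions need not be continuous, or even monotonic for the order in which
the fixed points are least. We compare instead the two terms at all nodes of
their common tree simultaneously, by induction on the stratum. At the first
stratum where they disagree, corresponding values still lie in a common
chain-complete poset. There the disagreement can be followed down a branch.

Several of the tools are borrowed. The threads that define the sign of a
branch are an adaptation of the $\mu$- and $\nu$-traces of Kori, Tsukada and
Kobayashi \cite[Definition 9]{KTK}, which come from games for higher-order
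fixed point logic \cite{Bruse,KTW}. Following a counterexample with
decreasing ordinals is the signature method of Streett and Emerson \cite{SE},
familiar from soundness proofs for cyclic proof systems such as that of
\cite{KTK}. All these works concern monotonic interpretations, as does
Niwi\'nski's study \cite{Niw} of first-order equations with $\mu$ and $\nu$.
We also use Tait's computability method \cite{Tait} and a semantic form of
the B\"ohm-out technique \cite{Bar}.

Section~\ref{sec-cpo} places all models in one cartesian closed category, and
Section~\ref{sec-fp} constructs the fixed points there.
Section~\ref{sec-terms} defines terms, their interpretations and their signed
trees. The main theorem is proved in Section~\ref{sec-main}.
Section~\ref{sec-quasi} treats quasi-identities.

\emph{Some notation.} Throughout, $\kappa$ is a fixed nonzero ordinal, and
$\alpha,\beta$ range over the ordinals below $\kappa$. A \emph{cpo} is a poset
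in which every chain has a supremum. Chains may be empty. The \emph{iterates}
of a monotonic self-map $\varphi$ of a cpo are the elements
$a^\xi=\bigsqcup_{\zeta<\xi}\varphi(a^\zeta)$, where $\xi$ is any ordinal.
They increase with $\xi$ and are eventually equal to the least pre-fixed
point of $\varphi$, which is a fixed point, cf.\ \cite{Mark}.

\section{Stratified cpo's}
\label{sec-cpo}

Let $X$ be a set with preorderings $(\sqsubseteq_\alpha)_{\alpha<\kappa}$.
We write $=_\alpha$ for the equivalence determined by $\sqsubseteq_\alpha$,
and $[x]_\alpha$ for the class of $x$. We write $x\equiv_\alpha y$ if
$x=_\beta y$ for all $\beta<\alpha$. The \emph{fibre} of $x$ at $\alpha$ is
\[
\Fib_\alpha(x)=\{[y]_\alpha : y\equiv_\alpha x\},
\]
partially ordered by $\sqsubseteq_\alpha$. A sequence
$(x_\alpha)_{\alpha<\gamma}$, where $\gamma\leq\kappa$, is \emph{coherent} if
$x_\alpha=_\alpha x_\beta$ whenever $\alpha<\beta<\gamma$. We call $X$ a
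\emph{stratified cpo} if it satisfies the following axioms.

\smallskip
\emph{S1. If $x\sqsubseteq_\alpha y$, then $x\equiv_\alpha y$.}

\emph{S2. If $x=_\alpha y$ for all $\alpha$, then $x=y$.}

\emph{S3. Every fibre is a cpo.}

\emph{S4. For every coherent sequence $(x_\alpha)_{\alpha<\gamma}$,
$0\leq\gamma\leq\kappa$, there is an $x\in X$ with $x=_\alpha x_\alpha$ for
all $\alpha<\gamma$.}

\smallskip
The \emph{dual} of $X$ is obtained by reversing every $\sqsubseteq_\alpha$.
We call $X$ \emph{two-sided} if its dual is also a stratified cpo, that is,
if chains in fibres also have infima.

A function is \emph{$\alpha$-monotonic} if it preserves $\sqsubseteq_\alpha$,
and \emph{weakly monotonic} if it is $\alpha$-monotonic for all $\alpha$.
A weakly monotonic $f$ induces monotonic maps
$\Fib_\alpha(x)\to\Fib_\alpha(fx)$. If all of them preserve suprema of
nonempty chains, we call $f$ \emph{weakly continuous}. Stratified cpo's and
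weakly monotonic functions form a category $\SCpo$.

A \emph{model} in the sense of \cite{ER,Es} is a complete lattice $(L,\leq)$
with preorderings that satisfy S1, S2 and two more axioms.

\smallskip
\emph{Ax3. Let $A\subseteq\{y:y\equiv_\alpha x\}$. Then $A$ has a
$\sqsubseteq_\alpha$-upper bound $z\equiv_\alpha x$ such that
$z\sqsubseteq_\alpha y$ and $z\leq y$ for every $\sqsubseteq_\alpha$-upper
bound $y\equiv_\alpha x$ of $A$.}

\emph{Ax4. If $\emptyset\neq A\subseteq[x]_\alpha$, then
$\bigvee A=_\alpha x$.}

\smallskip
Models with weakly monotonic functions form the category $\Mod_m$, and with
weakly continuous functions the category $\Mod_c$.

\begin{expl}
\label{expl-models}
{\rm \cite{ER,Es} A complete lattice becomes a model when $\sqsubseteq_0$ is
its order and all other preorderings are equality. Between such models, weakly
monotonic means monotonic. The lattice $\{0,1\}^\kappa$ is a model when
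$x\sqsubseteq_\alpha y$ means that $x_\alpha\leq y_\alpha$ and
$x_\beta=y_\beta$ for all $\beta<\alpha$. For $\kappa=\omega_1$, the truth
values of \cite{RW} form a model $V$, and the interpretations of a set $Z$ of
propositional variables form its power $V^Z$.}
\end{expl}

\begin{prop}
\label{prop-models}
Every model is a two-sided stratified cpo.
\end{prop}

{\sl Proof.} By Ax3, every subset of a fibre has a supremum, so the fibres
are complete lattices. For S4, let $x|_\alpha$ be the element that Ax3
provides for $A=\{x\}$. It is the $\leq$-least element of $[x]_\alpha$. Let
$(x_\alpha)_{\alpha<\gamma}$ be coherent. For $\alpha\leq\beta<\gamma$ we have
$x_\beta|_\beta=_\alpha x_\alpha$, and hence
$x_\alpha|_\alpha\leq x_\beta|_\beta$. So for each $\alpha<\gamma$, Ax4 gives
\[
\bigvee_{\beta<\gamma}x_\beta|_\beta
=\bigvee_{\alpha\leq\beta<\gamma}x_\beta|_\beta=_\alpha x_\alpha .
\]
\eop

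The function spaces of \cite{CER,Es} require an additional axiom relating
$\bigvee$ to the preorderings. In $\SCpo$ no such axiom is needed.

\begin{prop}
\label{prop-ccc}
$\SCpo$ has all products and is cartesian closed. The exponential $[X\to Y]$
is the set of weakly monotonic functions with the pointwise preorderings.
Suprema of chains in the fibres of products and exponentials are computed
pointwise. Both constructions preserve two-sidedness.
\end{prop}

{\sl Proof.} Products are cartesian products with the pointwise preorderings.
The axioms hold because a fibre of a product is the product of the fibres.

The set $[X\to Y]$ inherits S1 and S2 from $Y$. Fix a choice function $c$ on
the nonempty subsets of $Y$.

For S3, let $f\in[X\to Y]$, and let $G\subseteq[X\to Y]$ be a set of functions
$g\equiv_\alpha f$ whose classes form a chain. Let $C_x$ be the supremum of
$\{[gx]_\alpha:g\in G\}$ in $\Fib_\alpha(fx)$, and put $hx=c(C_x)$. Suppose that
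$x\sqsubseteq_\beta x'$.
\begin{itemize}
\item If $\beta<\alpha$, then
$hx=_\beta fx\sqsubseteq_\beta fx'=_\beta hx'$.
\item If $\beta=\alpha$, then $\Fib_\alpha(fx)=\Fib_\alpha(fx')$ and
$gx\sqsubseteq_\alpha gx'$ for all $g\in G$. So
$C_x\sqsubseteq_\alpha C_{x'}$.
\item If $\beta>\alpha$, then $x=_\alpha x'$. The previous case gives
$C_x=C_{x'}$, so $hx=hx'$.
\end{itemize}
Thus $h$ is weakly monotonic. Its class is the pointwise supremum of the
chain, and hence its supremum in $\Fib_\alpha(f)$.

For S4, let $(f_\alpha)_{\alpha<\gamma}$ be coherent. The set
$D_x=\{y: y=_\alpha f_\alpha x\mbox{ for all }\alpha<\gamma\}$ is nonempty by
S4 in $Y$. Put $hx=c(D_x)$, and suppose that $x\sqsubseteq_\beta x'$. If
$\beta<\gamma$, then
$hx=_\beta f_\beta x\sqsubseteq_\beta f_\beta x'=_\beta hx'$. Otherwise
$x=_\alpha x'$ for all $\alpha<\gamma$, so $D_x=D_{x'}$ and $hx=hx'$. Thus $h$
is weakly monotonic, and $h=_\alpha f_\alpha$ for all $\alpha<\gamma$.

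A function of two arguments is weakly monotonic iff it is so in each
argument. Hence the usual evaluation and currying make $[X\to Y]$ an
exponential. Finally, both constructions commute with taking duals. \eop

\section{Stratified least and greatest fixed points}
\label{sec-fp}

Write $x\sqsubset_\alpha y$ if $x\sqsubseteq_\alpha y$ and $x\neq_\alpha y$.
Write $x\sqsubseteq y$ if $x=y$ or $x\sqsubset_\alpha y$ for some $\alpha$.
By S1, this $\alpha$ is the first stratum at which $x$ and $y$ differ, and
$\sqsubseteq$ is a partial order. The next proposition carries the fixed point
theorem of \cite{ER}, with its construction by strata, over to our setting.

\begin{prop}
\label{prop-fp}
Let $X$ be a stratified cpo. Every weakly monotonic $f:X\to X$ has a fixed
point $\mu f$ such that for all $\alpha$ and $y$,
\begin{equation}
\label{eq-least}
y\equiv_\alpha\mu f\ \mbox{ and }\ fy\sqsubseteq_\alpha y
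\quad\Longrightarrow\quad \mu f\sqsubseteq_\alpha y .
\end{equation}
It is the least pre-fixed point of $f$ with respect to $\sqsubseteq$. The
function $\mu:[X\to X]\to X$ is weakly monotonic.
\end{prop}

{\sl Proof.} We construct a coherent sequence $(x_\alpha)_{\alpha<\kappa}$ with
$fx_\alpha=_\alpha x_\alpha$. Given the terms below $\alpha$, choose by S4 an
$x$ with $x=_\beta x_\beta$ for all $\beta<\alpha$. Then $fx\equiv_\alpha x$,
so $f$ induces a monotonic self-map of $\Fib_\alpha(x)$. Let $x_\alpha$
represent its least pre-fixed point. By S4 there is an element $\mu f$ with
$\mu f=_\alpha x_\alpha$ for all $\alpha$. It satisfies (\ref{eq-least}), and
it is a fixed point by S2.

Suppose that $fy\sqsubseteq y$ and $y\neq\mu f$. Let $\alpha$ be least with
$y\neq_\alpha\mu f$. Then $fy\equiv_\alpha\mu f\equiv_\alpha y$. So either
$fy=y$, or $fy\sqsubset_\beta y$ for some $\beta\geq\alpha$. In both cases
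$fy\sqsubseteq_\alpha y$, and (\ref{eq-least}) gives
$\mu f\sqsubset_\alpha y$.

We show that $\mu$ is $\alpha$-monotonic by induction on $\alpha$. If
$f\sqsubseteq_\alpha g$, then $\mu f\equiv_\alpha\mu g$ by S1 and the induction
hypothesis. Also $f(\mu g)\sqsubseteq_\alpha g(\mu g)=\mu g$. Hence
$\mu f\sqsubseteq_\alpha\mu g$ by (\ref{eq-least}). \eop

For a weakly monotonic $f:X\times Y\to X$, put
$f^\dagger y=\mu(x\mapsto f(x,y))$. On models this is the dagger operation of
\cite{Es}, since both select the $\sqsubseteq$-least fixed point. Thus $\Mod_m$
is a full subcategory of $\SCpo$ with the same products and dagger.

When $X$ is two-sided, we define $\nu f$ by applying
Proposition~\ref{prop-fp} to the dual of $X$. It is the
$\sqsubseteq$-greatest fixed point of $f$. On a complete lattice viewed as a
model, $\mu$ and $\nu$ have their usual meaning.

\section{Terms, frames and signed trees}
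\label{sec-terms}

Types are built from base types and $\one$ by $\times$ and $\to$. Terms are the
well-typed expressions built from typed variables, abstraction, application,
pairs $\langle P,Q\rangle$, projections $\pi_iP$, the empty tuple, and constants
$\mu,\nu:(\sigma\to\sigma)\to\sigma$ for every type $\sigma$. They are taken up
to renaming of bound variables. The letter $\theta$ stands for $\mu$ or $\nu$,
and $\theta x.P$ abbreviates $\theta(\lambda x.P)$. A \emph{$\mu$-term} is a
term without $\nu$.

A \emph{frame} is a family of stratified cpo's $X_\sigma$, where $X_\one$ is a
singleton and $X_{\sigma\times\tau}=X_\sigma\times X_\tau$, with the following
properties.

\smallskip
\emph{F1. $X_{\sigma\to\tau}$ is a subset of $[X_\sigma\to X_\tau]$ with the
pointwise preorderings, and suprema of chains in its fibres are computed
pointwise.}

\emph{F2. The usual clauses, with $\mu$ denoting $f\mapsto\mu f$, give each
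$\mu$-term $M:\sigma$ a value $\sem{M}\rho\in X_\sigma$ under each valuation
$\rho$ of the variables.}

\smallskip
A frame is \emph{two-sided} if all $X_\sigma$ are two-sided, F1 also holds for
infima, and F2 holds for all terms, with $\nu$ denoting $f\mapsto\nu f$.
Terms containing $\nu$ are interpreted only in two-sided frames. An identity
$M=N$ between terms of the same type \emph{holds} in a frame if
$\sem{M}\rho=\sem{N}\rho$ for all $\rho$. By induction on $M$, the value
$\sem{M}\rho$ is a weakly monotonic function of $\rho$.

By Propositions~\ref{prop-ccc} and~\ref{prop-fp}, any choice of stratified
cpo's for the base types determines a \emph{full} frame, in which
$X_{\sigma\to\tau}=[X_\sigma\to X_\tau]$. It is two-sided if the chosen
stratified cpo's are.

We use the following facts from \cite[Proposition 3.8 and Section 5]{Es}.
The categories $\Mod'_m$ and $\Mod'_c$ are full subcategories of $\Mod_m$ and
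$\Mod_c$, respectively. They contain all complete lattices, are closed under
dagger, and are cartesian closed. Their exponentials consist of all weakly
monotonic, respectively weakly continuous, functions, and both the preorderings
and the suprema in fibres are pointwise. So interpreting the base types in
$\Mod'_m$ yields a full two-sided frame, and interpreting them in $\Mod'_c$
yields a frame. (The constant $\mu$ is the dagger of evaluation.) An identity
holds in one of these categories if it holds in all these frames.

\medskip
\emph{Selectors.} A selector of a type describes one way of using a term of
that type until a base type is reached. A base type has only the empty selector
$\varepsilon$, and $\one$ has none. The selectors of $\sigma\to\tau$ are the
words $@p$ with $p$ a selector of $\tau$. Those of $\sigma_1\times\sigma_2$ are
the words $\pi_ip$ with $p$ a selector of $\sigma_i$. For a list $\vec Q$ of
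arguments of the appropriate types, define a term $P\cdot_p\vec Q$ of base type
by
\[
P\cdot_\varepsilon()=P,\qquad
P\cdot_{@p}(Q,\vec Q)=(PQ)\cdot_p\vec Q,\qquad
P\cdot_{\pi_ip}\vec Q=(\pi_iP)\cdot_p\vec Q .
\]
The argument types are proper subexpressions of the type of $P$. We use the
same notation for elements of a frame. Induction on types gives three facts.

\smallskip
\emph{E1. $u\sqsubseteq_\alpha u'$ iff
$u\cdot_p\vec v\sqsubseteq_\alpha u'\cdot_p\vec v$ for all $p$ and $\vec v$.}

\emph{E2. $u\cdot_p\vec v$ is weakly monotonic in $(u,\vec v)$. For fixed
$\vec v$, the induced map $\Fib_\alpha(u)\to\Fib_\alpha(u\cdot_p\vec v)$
preserves suprema of chains, and in a two-sided frame also their infima.}

\emph{E3. In a full frame, given a weakly monotonic function $\varphi_p$ of the
appropriate type for each selector $p$ of $\sigma$, there is a $u\in X_\sigma$
with $u\cdot_p\vec v=\varphi_p(\vec v)$ for all $p$ and $\vec v$.}

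\medskip
\emph{Trees.} A term of base type is either \emph{neutral}, that is, of the
form $x\cdot_q\vec P$ with $x$ a variable, or it admits exactly one of the
following \emph{head steps}:
\begin{eqnarray*}
((\lambda x.P)Q)\cdot_p\vec R&\longrightarrow&P[Q/x]\cdot_p\vec R,\\
(\pi_i\langle P_1,P_2\rangle)\cdot_p\vec R&\longrightarrow&P_i\cdot_p\vec R,\\
(\theta F)\cdot_p\vec R&\longrightarrow&(F(\theta F))\cdot_p\vec R .
\end{eqnarray*}
The last is called an \emph{unfolding}. Head steps preserve values. A
\emph{descent} leads from a neutral term $x\cdot_q\vec P$ to
$P_j\cdot_p\vec z$, for a specified index $j$, selector $p$ and list of
variables $\vec z$. A \emph{step} is a head step or a descent.

Reserve variables $y^\sigma_{d,i}$, for all types $\sigma$ and all $d\geq0$,
$i\geq1$, that do not occur in the identities under study. In an expression
$P\cdot_p\vec y_d$, the $i$th argument is $y^\sigma_{d,i}$, where $\sigma$ is
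the $i$th argument type of $p$.

The \emph{tree} $T(M)$ of a term $M$ is defined together with a term $M_w$ of
base type for each node $w$. Each selector $p$ of the type of $M$ is a
\emph{root}, of depth $0$, and $M_p=M\cdot_p\vec y_0$. Let $w$ be a node of
depth $d$.
\begin{itemize}
\item If the sequence of head steps from $M_w$ is infinite, then $w$ is a leaf
with label $\Omega$.
\item If it ends in $x\cdot_q(P_1,\ldots,P_k)$, then $w$ has label $(x,q)$.
Its children are the words $w(j,p)$, where $1\leq j\leq k$ and $p$ is a
selector of the type of $P_j$. We put $M_{w(j,p)}=P_j\cdot_p\vec y_{d+1}$.
\end{itemize}
The label of a node determines its children. In the absence of products and
$\one$, there is one root, and $T(M)$ is the $\eta$-long B\"ohm tree of $M$
with canonical names for the bound variables.

A \emph{branch} is a leaf labeled $\Omega$, or an infinite word whose nonempty
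finite prefixes are all nodes. The head steps at the nodes of a branch, joined
by the descents from each node to the next, form an infinite sequence of steps.
We call it the \emph{run} of $M$ along the branch.

Number the steps of a run $1,2,\ldots$, and tag all occurrences of $\mu$ and
$\nu$ in its first term with $0$. If step $t$ is an unfolding, the occurrence
of $\theta$ displayed in $F(\theta F)$ receives the tag $t$. All other
occurrences keep their tags, also when they are copied. A \emph{thread} is an
infinite sequence $t_1<t_2<\cdots$ of unfolding steps such that step $t_{i+1}$
unfolds an occurrence tagged $t_i$. All steps of a thread unfold the same
constant, so it is a \emph{$\mu$-thread} or a \emph{$\nu$-thread}.

A \emph{$\mu$-branch} of $M$ is a branch whose run has a $\mu$-thread. The
\emph{signed tree} of $M$ consists of $T(M)$ and the set of $\mu$-branches.
Lemmas~\ref{lem-thread} and~\ref{lem-test} will show that every run has threads
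of exactly one kind.

\begin{expl}
{\rm Let $x,y$ have the same base type. The terms $\mu x.\nu y.fxy$ and
$\nu y.\mu x.fxy$ both have the full binary tree labeled by $f$. The
$\mu$-branches of the first turn left infinitely often. Those of the second
turn right only finitely often. So the signed trees differ.

On the other hand, for $a$ of base type, the two sides of
\[
(\mu F.\lambda x.\,g\,x\,(F(s\,x)))\,a\;=\;
(\mu G.\lambda k.\,g\,(k\,a)\,(G(\lambda z.k(s\,z))))\,(\lambda z.z)
\]
use recursion at different types, but have the same nonregular tree
$g\,a\,(g\,(sa)\,(g\,(s(sa))\cdots))$. Its only branch is a $\mu$-branch of
both.}
\end{expl}

In a \emph{ranked term}, some occurrences of $\mu$ and $\nu$ carry an ordinal,
their \emph{rank}, written as a superscript. \emph{Ranked steps} are defined
like steps, except that a ranked occurrence unfolds by
\[
(\theta^\xi F)\cdot_p\vec R\longrightarrow(F(\theta^\zeta F))\cdot_p\vec R,
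\qquad\mbox{for any }\zeta<\xi .
\]
A sequence of ranked steps \emph{lifts} the sequence of steps obtained by
erasing the ranks.

\begin{lem}
\label{lem-lift}
Suppose that a tail of a run has a lifting in whose first term all occurrences
of $\theta$ are ranked. Then the run has no $\theta$-thread.
\end{lem}

{\sl Proof.} All occurrences of $\theta$ remain ranked throughout the lifting.
If step $t$ of the tail unfolds $\theta$, then all occurrences tagged $t$ have
the rank $\zeta_t$ chosen at that step. A $\theta$-thread would give
$\zeta_{t_{i+1}}<\zeta_{t_i}$ for all large $i$, which is impossible. \eop

\begin{lem}
\label{lem-thread}
Every run has a thread.
\end{lem}

{\sl Proof.} Call $t'$ a successor of the tag $t$ if step $t'$ unfolds an
occurrence tagged $t$. If there is no thread, there is no infinite sequence of
consecutive successors. We can then define ordinals
$r(t)=\sup\{r(t')+1:t'\mbox{ is a successor of }t\}$. Replacing each tag $t$ by
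the rank $r(t)$ gives an infinite sequence of ranked steps in which all
occurrences of $\mu$ and $\nu$ are ranked. We show that no such sequence
exists. For the rest of the proof, all terms have all these occurrences ranked.

Say that a term of base type \emph{terminates} if no infinite sequence of
ranked steps starts from it. By induction on types, call $P$ \emph{good} if
$P\cdot_p\vec Q$ terminates for all selectors $p$ and all good $\vec Q$. By
this definition, good terms are closed under application and projections, and
the empty tuple is good.

Variables are good, by induction on their type. Indeed, let $\vec P$ be good.
A step from $x\cdot_q\vec P$ leads to some $P_j\cdot_p\vec z$. The variables
$\vec z$ have smaller types than $x$, so this term terminates.

Each $\theta^\xi$ is good, by induction on $\xi$. Indeed, let $F$ and $\vec R$
be good. A step from $(\theta^\xi F)\cdot_p\vec R$ leads to
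$(F(\theta^\zeta F))\cdot_p\vec R$ with $\zeta<\xi$, and $F(\theta^\zeta F)$ is
good.

Now we show by induction on $P$ that every substitution of good terms for the
free variables of $P$ yields a good term. Only abstractions and pairs remain.
Let $\lambda x.P'$ be such an instance of an abstraction, and let $Q,\vec R$ be
good. The only step from $((\lambda x.P')Q)\cdot_p\vec R$ leads to
$P'[Q/x]\cdot_p\vec R$, which terminates by the induction hypothesis. Likewise,
the only step from $(\pi_i\langle P'_1,P'_2\rangle)\cdot_p\vec R$ leads to
$P'_i\cdot_p\vec R$, which terminates.

The identity substitution shows that every term is good. In particular, every
term of base type terminates. \eop

Consequently, all branches of a $\mu$-term $M$ are $\mu$-branches, and $T(M)$
determines its signed tree.

\section{The higher-order fixed point identities}
\label{sec-main}

The \emph{full frame over $X$} is the one that interprets every base type
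as $X$.

\begin{thm}
\label{thm-main}
Let $\kappa$ be any nonzero ordinal, $K$ a two-sided stratified cpo with at
least two elements, and $Z$ an infinite set. For terms $M,N$ of the same type,
the following are equivalent.
\begin{enumerate}
\item[(i)] $M$ and $N$ have the same signed tree.
\item[(ii)] $M=N$ holds in every two-sided frame.
\item[(iii)] $M=N$ holds in every full frame whose base types are models.
\item[(iv)] $M=N$ holds in $\Mod'_m$.
\item[(v)] $M=N$ holds for complete lattices and monotonic functions.
\item[(vi)] $M=N$ holds in the full frame over $K^Z$.
\end{enumerate}
If $M$ and $N$ are $\mu$-terms, these are also equivalent to each of the
following.
\begin{enumerate}
\item[(vii)] $T(M)=T(N)$.
\item[(viii)] $M=N$ holds in every frame.
\item[(ix)] $M=N$ holds in $\Mod'_c$.
\item[(x)] $M=N$ holds for finite lattices and monotonic functions.
\end{enumerate}
\end{thm}

For the proof, we first give values to ranked terms. Fix a frame and a stratum
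$\alpha$. Let $m$ be the value of the constant
$\mu:(\sigma\to\sigma)\to\sigma$, and let $\Phi$ be the value of
$\lambda n.\lambda f.f(nf)$, where $n$ has the type of $\mu$. Since $\Phi m=m$,
the function $\Phi$ induces a monotonic self-map of $\Fib_\alpha(m)$. Choose
representatives $m^\xi\equiv_\alpha m$ of its iterates, so that
\begin{equation}
\label{eq-approx}
[m^\xi]_\alpha=\bigsqcup_{\zeta<\xi}[\Phi m^\zeta]_\alpha
\qquad\mbox{in }\Fib_\alpha(m).
\end{equation}
We interpret $\mu^\xi$ as $m^\xi$, treating it as a variable with a fixed
value. In a two-sided frame, $\nu^\xi$ is interpreted dually. These values
depend on $\alpha$.

\begin{lem}
\label{lem-approx}
Let $P$ be a ranked term of base type, let $P^\circ$ be $P$ with the ranks
erased, and let $\rho$ be a valuation.
\begin{enumerate}
\item[(a)] $\sem{P}\rho\equiv_\alpha\sem{P^\circ}\rho$. If all ranks are
sufficiently large, then $\sem{P}\rho=_\alpha\sem{P^\circ}\rho$.
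\item[(b)] Let $P$ be non-neutral. As $P'$ ranges over the results of ranked
steps from $P$, the classes $[\sem{P'}\rho]_\alpha$ form a chain in
$\Fib_\alpha(\sem{P}\rho)$. If no $\nu$ in $P$ is ranked, then
$[\sem{P}\rho]_\alpha$ is the supremum of this chain. If no $\mu$ in $P$ is
ranked, it is the infimum.
\end{enumerate}
\end{lem}

{\sl Proof.} For $f\in X_{\sigma\to\sigma}$, F1 and (\ref{eq-approx}) give
$[m^\xi f]_\alpha=\bigsqcup_{\zeta<\xi}[f(m^\zeta f)]_\alpha$ in
$\Fib_\alpha(\mu f)$. These are the iterates of the map induced by $f$. By
(\ref{eq-least}), they are eventually equal to $[\mu f]_\alpha$. Since the
functions $f$ form a set, $m^\xi=_\alpha m$ for all large $\xi$. The same holds
for $\nu$. Now (a) follows because values are weakly monotonic in the
valuation.

In (b), unless the head step unfolds a ranked constant, there is a single $P'$
and it has the value of $P$. Let $P=(\mu^\xi F)\cdot_p\vec R$. Apply the map
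$u\mapsto u\cdot_{@p}(\sem{F}\rho,\sem{\vec R}\rho)$ to (\ref{eq-approx}).
By E2 we get
\[
[\sem{P}\rho]_\alpha=
\bigsqcup_{\zeta<\xi}\,[\sem{(F(\mu^\zeta F))\cdot_p\vec R}\rho]_\alpha ,
\]
where the right side is the supremum of a chain. The case of $\nu^\xi$ is
dual. \eop

\begin{prop}
\label{prop-sound}
{\rm (Soundness)} If $M$ and $N$ have the same type and the same signed tree,
then $M=N$ holds in every two-sided frame. If they are also $\mu$-terms, it
holds in every frame.
\end{prop}

{\sl Proof.} We prove by induction on $\alpha$ that
\begin{equation}
\label{eq-nodes}
\sem{M_w}\rho=_\alpha\sem{N_w}\rho
\qquad\mbox{for all nodes $w$ and all valuations $\rho$}.
\end{equation}
This suffices. Indeed, the variables $\vec y_0$ may take any values, so
(\ref{eq-nodes}) at the roots gives $\sem{M}\rho=\sem{N}\rho$ by E1 and S2.

Suppose that (\ref{eq-nodes}) holds below $\alpha$ and fails at $\alpha$.
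Exchanging $M$ and $N$ if necessary, we have
$\sem{M_v}\rho_0\not\sqsubseteq_\alpha\sem{N_v}\rho_0$ for some node $v$ and
valuation $\rho_0$. Interpret ranks at the stratum $\alpha$. A
\emph{discrepancy} at a node $w$ is a triple $(P,Q,\rho)$ of two ranked terms
and a valuation such that
\begin{itemize}
\item $P^\circ$ and $Q^\circ$ are reached by finitely many head steps from
$M_w$ and $N_w$, respectively,
\item the ranked occurrences are exactly those of $\mu$ in $P$ and those of
$\nu$ in $Q$,
\item $\sem{P}\rho\not\sqsubseteq_\alpha\sem{Q}\rho$.
\end{itemize}
By Lemma~\ref{lem-approx}(a), inserting large ranks in $M_v$ and $N_v$ gives a
discrepancy at $v$. For any discrepancy, the same lemma and the induction
hypothesis give
\begin{equation}
\label{eq-samefibre}
\sem{P}\rho\equiv_\alpha\sem{M_w}\rho\equiv_\alpha\sem{N_w}\rho
\equiv_\alpha\sem{Q}\rho .
\end{equation}
So the two values have the same fibre at $\alpha$. This allows three moves,
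each of which produces a new discrepancy.

\emph{Move 1: $P$ is not neutral.} By (\ref{eq-samefibre}), the class
$[\sem{Q}\rho]_\alpha$ belongs to the fibre in which Lemma~\ref{lem-approx}(b)
expresses $[\sem{P}\rho]_\alpha$ as the supremum of a chain. It is not above
the supremum, so it is not an upper bound of the chain. Hence there is a ranked
step $P\to P'$ with $\sem{P'}\rho\not\sqsubseteq_\alpha\sem{Q}\rho$. Pass to
$(P',Q,\rho)$.

\emph{Move 2: $Q$ is not neutral.} Dually, there is a ranked step $Q\to Q'$
with $\sem{P}\rho\not\sqsubseteq_\alpha\sem{Q'}\rho$. Pass to $(P,Q',\rho)$.
(For $\mu$-terms, $Q$ has no ranks and the step preserves its value, so
two-sidedness is not needed.)

\emph{Move 3: both are neutral.} Since $T(M)=T(N)$, we have $P=x\cdot_q\vec P$
and $Q=x\cdot_q\vec Q$ with the same $x$ and $q$. By E2, there is a $j$ with
$\sem{P_j}\rho\not\sqsubseteq_\alpha\sem{Q_j}\rho$. By E1, there are $p$ and
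$\vec u$ with
\[
(\sem{P_j}\rho)\cdot_p\vec u\ \not\sqsubseteq_\alpha\
(\sem{Q_j}\rho)\cdot_p\vec u .
\]
Let $d$ be the depth of $w$. The variables $\vec y_{d+1}$ are not free in $P$
or $Q$. Let $\rho'$ give them the values $\vec u$ and agree with $\rho$
elsewhere. Then $(P_j\cdot_p\vec y_{d+1},\,Q_j\cdot_p\vec y_{d+1},\,\rho')$ is
a discrepancy at $w(j,p)$.

Some move is always possible. Starting at $v$, make moves forever, alternating
between Moves 1 and 2 while both are available. If Move 3 is made infinitely
often, the nodes visited determine an infinite branch $b$. Otherwise we remain
at a node $b$ where one of the two head reductions is infinite. Then $b$ is
labeled $\Omega$ in both trees, so both reductions are infinite and both are
carried out.

In either case, the successive terms $P$ lift a tail of the run of $M$ along
$b$, and the successive terms $Q$ lift a tail of the run of $N$ along $b$. By
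Lemma~\ref{lem-lift}, the first run has no $\mu$-thread and the second has no
$\nu$-thread. By Lemma~\ref{lem-thread}, the second has a $\mu$-thread. So $b$
is a $\mu$-branch of $N$ but not of $M$, a contradiction. \eop

For the converse, we construct a valuation that follows one path in a tree.
Let $K$ be a stratified cpo with at least two elements, two-sided if $\nu$
occurs in the terms considered. By S2, there is a least $\alpha$ such that
$=_\alpha$ has more than one class on $K$. These classes form a single fibre.
Choose $\mathsf f,\mathsf t\in K$ such that $[\mathsf f]_\alpha$ is its least
element and $\mathsf t\neq_\alpha\mathsf f$. If $K$ is two-sided, let
$[\mathsf t]_\alpha$ be the greatest element.

A \emph{trail} of length $\ell$ in $T(M)$, where $1\leq\ell\leq\omega$, is a
sequence of nodes $(w_d)_{d<\ell}$ that starts at a root and proceeds from
parent to child. For $d+1<\ell$, let $(x_d,q_d)$ be the label of $w_d$, and
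write $w_{d+1}=w_d(j_d,p_d)$. Fix a trail and a function $e$ from pairs $(x,q)$
to $\{\mathsf f,\mathsf t\}$. Let $I$ be a set containing all $d<\ell$. In the
full frame over $K^I$, define a valuation $\rho$ by requiring, for $d\in I$,
\[
(\rho(x)\cdot_q\vec u)(d)=
\begin{cases}
(u_{j_d}\cdot_{p_d}\rho(\vec y_{d+1}))(d+1)
 &\text{if $d+1<\ell$ and $(x,q)=(x_d,q_d)$},\\
e(x,q)&\text{if $d+1=\ell$},\\
\mathsf f&\text{in all other cases}.
\end{cases}
\]
In the first case, the types of the variables $\vec y_{d+1}$ are proper
subexpressions of the type of $x$. So this is a definition by induction on the
type of $x$. The right side is weakly monotonic in $\vec u$, so $\rho(x)$
exists by E3. Note that $\rho$ depends on $M$ only through the trail and the
labels of its nonfinal nodes. Put $\val(M)=(\sem{M_{w_0}}\rho)(0)\in K$.

\begin{lem}
\label{lem-test}
If the trail ends in a node labeled $(x,q)$, then $\val(M)=e(x,q)$. Otherwise
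the trail determines a branch. If the run of $M$ along it has a $\mu$-thread,
then $\val(M)=_\alpha\mathsf f$. If it has a $\nu$-thread, then
$\val(M)=_\alpha\mathsf t$.
\end{lem}

{\sl Proof.} Interpret ranks at the stratum $\alpha$. For $d+1<\ell$ and
arbitrary ranked terms $\vec P$, the definition of $\rho$ gives
\begin{equation}
\label{eq-descent}
(\sem{x_d\cdot_{q_d}\vec P}\rho)(d)=
(\sem{P_{j_d}\cdot_{p_d}\vec y_{d+1}}\rho)(d+1).
\end{equation}
By the \emph{reading} of a term at $w_d$ we mean the $d$th coordinate of its
value. By (\ref{eq-descent}), the descents along the trail preserve the
reading. So do unranked head steps. This proves the first assertion.

Suppose that the trail determines a branch and that
$\val(M)\neq_\alpha\mathsf f$. Give large ranks to all occurrences of $\mu$ in
$M_{w_0}$. By Lemma~\ref{lem-approx}(a), the reading is still outside
$[\mathsf f]_\alpha$. We lift the run so that it stays outside. For descents,
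use (\ref{eq-descent}). For head steps, use Lemma~\ref{lem-approx}(b): suprema
in the fibres of $K^I$ are coordinatewise, and a chain whose supremum is not
the least element has a member that is not the least element. By
Lemma~\ref{lem-lift}, the run has no $\mu$-thread.

If the run has a $\nu$-thread, then $K$ is two-sided, and the dual argument
gives $\val(M)=_\alpha\mathsf t$. \eop

In particular, no run has threads of both kinds. The corresponding fact for
traces is proved in \cite{KTK}.

\begin{prop}
\label{prop-complete}
{\rm (Completeness)} Let $M,N$ have the same type but different signed trees,
and let $K$ be as above. Then $M=N$ fails in the full frame over $K^Z$ for
every infinite set $Z$. If $T(M)\neq T(N)$, it also fails in the full frame
over $K^n$ for some finite $n$.
\end{prop}

{\sl Proof.} We may assume that $Z$ contains the natural numbers. We will
choose a trail common to both trees, with the same labels at its nonfinal
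nodes, and a function $e$. The valuation $\rho$ is then the same for $M$ and
$N$, and $\val(M)\neq\val(N)$ implies $\sem{M}\rho\neq\sem{N}\rho$. We compute
$\val$ by Lemma~\ref{lem-test}.

\emph{Case 1}: $T(M)\neq T(N)$. The trees have the same roots, and labels
determine children. So there is a finite common trail on which the labels
differ exactly at the last node. If neither label there is $\Omega$, let $e$
take different values on the two labels. Otherwise, say that the label in
$T(M)$ is $\Omega$. If the corresponding run of $M$ has a $\mu$-thread, let $e$
be constantly $\mathsf t$. Then $\val(M)=_\alpha\mathsf f$ and
$\val(N)=\mathsf t$. If it has none, it has a $\nu$-thread by
Lemma~\ref{lem-thread}, and we let $e$ be constantly $\mathsf f$. Then
$\val(M)=_\alpha\mathsf t$ and $\val(N)=\mathsf f$. Since the trail is finite,
we may take for $I$ either $Z$ or a finite set.

\emph{Case 2}: $T(M)=T(N)$. Then some branch is a $\mu$-branch of one term
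only, say of $M$. The run of $N$ along it has a $\nu$-thread. Take the trail of
this branch, any $e$, and $I=Z$. Then $\val(M)=_\alpha\mathsf f$ and
$\val(N)=_\alpha\mathsf t$. \eop

{\sl Proof of Theorem~\ref{thm-main}.} By Proposition~\ref{prop-sound}, (i)
implies (ii). By Proposition~\ref{prop-models} and Example~\ref{expl-models},
conditions (ii), (iii), (iv) and (v) concern successively smaller classes of
frames, so each implies the next. Also (ii) implies (vi). By
Proposition~\ref{prop-complete}, (vi) implies (i). The same proposition,
applied to the two-element lattice, shows that (v) implies (i).

Let $M$ and $N$ be $\mu$-terms. Then (i) and (vii) are equivalent by
Lemma~\ref{lem-thread}. They imply (viii) by Proposition~\ref{prop-sound}, and
(viii) implies (ix). Monotonic functions between finite lattices are
continuous, so (ix) implies (x). Finally, (x) implies (vii) by the last
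assertion of Proposition~\ref{prop-complete} for the two-element lattice. \eop

For example, the model $V^Z$ used in logic programming, with $Z$ infinite,
satisfies no identities beyond those common to all models.

\begin{cor}
\label{cor-iteration}
$\SCpo$ is an iteration category and satisfies the abstraction identity.
\end{cor}

{\sl Proof.} An identity between morphisms translates into an identity between
$\mu$-terms. Object variables become base types, morphism variables become
variables of function type, and $f^\dagger$ becomes
$\lambda y.\mu x.f\langle x,y\rangle$. The identities of iteration categories
hold for monotonic functions on complete lattices \cite{BEbook}. By
Theorem~\ref{thm-main}, they hold in all full frames. Once its additional
parameter is absorbed into $f$, the abstraction identity reads
\[
\lambda y.\mu x.f\langle x,y\rangle=\mu F.\lambda y.f\langle Fy,y\rangle .
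\]
Applied to $y$, both sides unfold to the tree
$f\langle f\langle\cdots,y\rangle,y\rangle$. \eop

\begin{remark}
{\rm By condition (x), the invalid identities between $\mu$-terms can be
enumerated effectively. A recent preprint of Xiao and Sun
\cite[Corollary 7.2]{XS} shows that equality of the $\eta$-long B\"ohm trees of
simply typed terms with a fixed point operator is $\Pi^0_1$-complete. Given
that result, Theorem~\ref{thm-main} implies that the identities between
$\mu$-terms valid in $\Mod'_m$, or in $\Mod'_c$, form a $\Pi^0_1$-complete set.
Then no recursively enumerable system of axioms can replace the description by
trees. Nothing else in this paper depends on \cite{XS}.}
\end{remark}

\section{Quasi-identities}
\label{sec-quasi}

The main theorem of \cite{Es} also includes the weak functorial implication
\[
f\circ(\Delta\times\id_Y)=\Delta\circ g\quad\Longrightarrow\quad
f^\dagger=\Delta\circ g^\dagger ,
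\]
where $f:X^n\times Y\to X^n$, $g:X\times Y\to X$, and $\Delta:X\to X^n$ is the
diagonal. As in \cite{Es}, it follows from a more general uniformity property.

\begin{prop}
\label{prop-uniform}
Let $g:X\to X$, $f:X'\to X'$ and $h:X\to X'$ be morphisms of $\SCpo$ with
$h\circ g=f\circ h$. Suppose that the maps induced by $h$ on fibres preserve the
suprema of all chains, including the empty one. Then $h(\mu g)=\mu f$. In
particular, $\SCpo$ has a weak functorial dagger.
\end{prop}

{\sl Proof.} Assume inductively that $h(\mu g)\equiv_\alpha\mu f$. Then $h$
induces a map $\Fib_\alpha(\mu g)\to\Fib_\alpha(\mu f)$. By induction on $\xi$,
it sends the $\xi$th iterate of the map induced by $g$ to that of the map
induced by $f$. For large $\xi$, (\ref{eq-least}) gives
$h(\mu g)=_\alpha\mu f$. Now apply S2. For the last assertion, fix the
parameter in $Y$ and take $h=\Delta$, which preserves suprema because they are
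computed coordinatewise. \eop

Restricting Corollary~\ref{cor-iteration} and Proposition~\ref{prop-uniform} to
the full subcategory $\Mod_m$ recovers \cite[Theorem 4.2]{Es}.

Fixed point operations with the same identities can have different
quasi-identities \cite{BEquasi}. In our setting, quasi-identities even count
the strata when there are finitely many. Let $o$ be a base type and
$\bot=\mu x.x$. Take variables $v_0:o$ and $k_0,k_1,\ldots:o\to o$, and let
$v_{i+1}$ abbreviate $k_i\bot$. For $n\geq1$, consider
\[
(Q_n)\qquad
k_0v_0=\bot\ \wedge\ \cdots\ \wedge\ k_{n-1}v_{n-1}=\bot
\quad\Longrightarrow\quad v_n=\bot .
\]

\begin{thm}
\label{thm-quasi}
In each of $\SCpo$, $\Mod_m$ and $\Mod_c$, the quasi-identity $(Q_n)$ holds iff
$\kappa\leq n$.
\end{thm}

{\sl Proof.} By (\ref{eq-least}) for the identity function,
$y\equiv_\alpha\bot$ implies $\bot\sqsubseteq_\alpha y$. Assume the premises.
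We show by induction on $i\leq n$ that $v_i=_\beta\bot$ for all
$\beta<\min\{i,\kappa\}$. For $i=0$ there is nothing to prove. Assume the claim
for some $i<n$. For $\beta<\min\{i,\kappa\}$ we have
$v_{i+1}=k_i\bot=_\beta k_iv_i=\bot$. If $i<\kappa$, then both $v_i$ and
$v_{i+1}$ are $\equiv_i\bot$, so
\[
\bot\sqsubseteq_i v_{i+1}=k_i\bot\sqsubseteq_i k_iv_i=\bot .
\]
This completes the induction. When $\kappa\leq n$, S2 gives $v_n=\bot$.

Now let $\kappa>n$, and take the model $\{0,1\}^\kappa$ of
Example~\ref{expl-models}. Here $\bot$ is the zero sequence. Let $\delta_i$ be
the sequence whose only $1$ is at position $i$. Put $v_0=\delta_0$, and for
$i<n$ let $k_ix=\delta_{i+1}$ if $x_i=0$, and $k_ix=\bot$ otherwise. For
$\alpha\leq i$, all values of $k_i$ are $=_\alpha$-equivalent. For $\alpha>i$,
the relation $x\equiv_\alpha x'$ implies $k_ix=k_ix'$. So $k_i$ is weakly
monotonic, and it is weakly continuous since it induces constant maps on
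fibres. We have $v_i=\delta_i$ for all $i\leq n$. Thus the premises hold and the
conclusion fails. \eop

In particular, $(Q_1)$ holds for monotonic functions on complete lattices, but
fails in $\Mod_m$ and $\Mod_c$ as soon as there are two strata.

\section{Conclusion}

For weakly monotonic functions over models, the identities of stratified least
and greatest fixed points at all simple types are described by signed trees,
and they are the same as for monotonic functions on complete lattices. For
least fixed points alone, B\"ohm trees suffice. So a transformation of
higher-order recursive definitions that preserves the B\"ohm tree, with the
basic operations left uninterpreted, remains correct when these operations are
only weakly monotonic, as is the negation of \cite{RW}. Conditional laws need a
separate justification, since they may depend on the number of strata. We leave
open whether finite lattices suffice to refute every invalid identity in which
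both $\mu$ and $\nu$ occur.

\end{document}
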